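# Bandit Pure Exploration Without Gaps: Sample and Batch Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-confidence pure exploration problem needs about $T^\star\ln(1/\delta)$ samples, where $T^\star$ is the characteristic time of the instance. Known guarantees for general problems add at least $KT^\star$ for exploring the $K$ arms, and the elimination methods that avoid this cost rely on gaps. We give an elimination method that needs no gaps. On every problem with $M$ convex answer regions, when $T^\star\ge K$, it uses in expectation $(1+\varepsilon)T^\star\ln(1/\delta)+O_\varepsilon(T^\star(\ln M+\ln\ln T^\star))$ samples and $O_\varepsilon(\ln M\ln T^\star)$ batches. For non-convex problems in which $s$ linear forms decide between any two answers, the $\ln M$ in the sample bound becomes $s\ln(2s)\ln M$. We show that this is optimal in the worst case up to factors $\ln(2s)$ and $\ln\ln M$. We also show that the two logarithms in the number of batches must multiply, and we determine the worst-case trade-off between batches and samples for convex problems.

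## 1 Introduction

In bandit pure exploration, a learner samples $K$ unknown distributions, called arms, until it can answer a question about their means. The best way to divide the samples among the arms depends on the means, so part of the budget is spent on learning how to sample. When observations are slow to arrive, the learner must also work in a small number of batches.

Tuynman and Degenne (2025) gave a batched algorithm for general questions that learns how to sample by pulling all arms equally often. This costs $K$ times the complexity of the instance. For best arm identification (BAI), that factor can be avoided by discarding arms with large gaps. The main open question of their paper is whether something similar is possible for general problems, where gaps need not exist. We show that it is, and we determine its price in batches.

### 1.1 Fixed Confidence Pure Exploration

Arm $i\in[K]$ gives independent $1$-sub-Gaussian samples of mean $\mu_i$. Other variance proxies follow by rescaling. In a *Gaussian instance*, all arms are Gaussian with variance 1.

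A *problem* is a family $(C_a)_{a\in\mathcal I}$ of pairwise disjoint open proper subsets of $\mathbb R^K$, called regions. If $\mu\in C_a$, the correct answer is $i^\star(\mu)=a$. An algorithm, possibly randomized, is **$\delta$-correct** if on every instance the probability that it stops and returns some $a$ with $\mu\notin C_a$ is at most $\delta$. A **batched** algorithm announces all the pulls of a batch before seeing any of their outcomes. We write $\tau_\delta$ for its number of samples and $R_\delta$ for its number of batches.

For an allocation $n\in\mathbb R_+^K$ and a set $C$, let

$$|n|=\sum_i n_i,\qquad \|x\|_n^2=\frac12\sum_i n_ix_i^2,\qquad I_n(\theta,C)=\inf_{\lambda\notin C}\|\theta-\lambda\|_n^2 .$$

As a function of $n$, $I_n(\theta,C)$ is nondecreasing, homogeneous, concave and upper semicontinuous. It vanishes if $\theta\notin C$. The *characteristic time* is

$$T^\star(\mu)=\min\{|n| : I_n(\mu,C_{i^\star(\mu)})\ge1\},$$

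and $n^\star$ denotes a minimizer. On Gaussian instances, every $\delta$-correct algorithm has $\mathbb E[\tau_\delta]\ge T^\star(\mu)\ln(1/(2.4\delta))$ (Garivier and Kaufmann, 2016). We write $\lesssim$ for an inequality up to a universal constant.

Our bounds depend on how a problem breaks into simple questions.

**Definition 1.1.** A *question of rank $s$* is a matrix $V\in\mathbb R^{s\times K}$ of rank $s$, together with a family $\mathcal D$ of pairwise disjoint open sets such that $D+\ker V=D$ for all $D\in\mathcal D$. We write $\mathcal D(\theta)$ for the member containing $\theta$, or $\emptyset$ if there is none.

**Definition 1.2.** Let $M\ge2$. A problem has *type $(s,M)$* if it has one of the following forms.

- **Tournament form.** There are between 2 and $M$ answers. Each pair $a\ne b$ has a question $\{D_{ab},D_{ba}\}$ of rank $s$, called its *duel*, and $C_a=\bigcap_{b\ne a}D_{ab}$ for all $a$.
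- **Product form.** There are $q\le M$ questions $\mathcal D_1,\dots,\mathcal D_q$ of rank $s$, and the regions are the nonempty sets $D_1\cap\dots\cap D_q$ with $D_j\in\mathcal D_j$.

Every problem is itself a question of rank $K$, so it has type $(K,2)$. At the other extreme, call a problem **convex** if it has finitely many regions, which are nonempty and convex and have a dense union.

**Lemma 1.3.** *A convex problem with $M$ answers has type $(1,M)$.*

*Proof.* Separate $C_a$ from $C_b$ by a hyperplane, and let $D_{ab}\supseteq C_a$ and $D_{ba}\supseteq C_b$ be its two open sides. The open set $U=\bigcap_{b\ne a}D_{ab}$ contains $C_a$ and meets no other region. By density, $U\subseteq\overline{C_a}$. Hence $U\subseteq\operatorname{int}\overline{C_a}=C_a$. ∎

### 1.2 Related Work

**General problems.** Under a regularity assumption on $T^\star$, the PET algorithm of Tuynman and Degenne (2025) uses $O(T^\star\ln(1/\delta)+KT^\star\ln(KT^\star))$ samples and $O(\ln T^\star)$ batches. Without batches, Chen et al. (2017) obtain $O(T^\star(\ln(1/\delta)+K^3+K\ln\Delta^{-1}))$, where $\Delta$ is the distance to the nearest alternative. The finite-confidence bounds of Degenne et al. (2019) and Poiani et al. (2025) cover exponential families, with remainders that are polynomial in $K$ and superlinear in $T^\star$. Chen et al. also show that $KT^\star$ samples can be necessary with $O(1)$ answers, so any improvement must use some structure.

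**Problems with gaps.** When the answer is the best of $M$ subsets of arms, Chen et al. (2017) obtain a remainder of order $T^\star\ln\Delta^{-1}(\ln M+\ln\ln\Delta^{-1})$, where $\Delta$ is the smallest gap. They show that $T^\star\ln M$ is necessary. Fiez et al. (2019) and Katz-Samuels et al. (2020) treat general linear objectives. Maiti et al. (2024) find saddle points of matrix games within logarithmic factors of the lower bound, by halving rows and columns. For BAI, sharper sequential bounds follow from the resolution of the gap-entropy conjecture (Aronow et al., 2026; Yao et al., 2026), and batched algorithms are given by Jin et al. (2023, 2025). None of these methods applies to an arbitrary convex problem.

**Lower bounds on batches.** Tao et al. (2019) prove two separate bounds for sample-efficient BAI: about $\ln K/\ln\ln K$ rounds with a fixed budget, and about $\ln\Delta^{-1}/\ln\ln\Delta^{-1}$ with fixed confidence. Tuynman and Degenne (2025) extend the second to other problems.

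**Borrowed ideas.** Our designs combine proportional fairness (Kelly, 1997) with the determinant arguments of Kiefer and Wolfowitz (1960) and Lewis (1978). Eliminating through a random candidate is inspired by the halving protocol of Yannakakis (1991). The reweighting follows Littlestone and Warmuth (1994) and Clarkson (1995), and Degenne et al. (2019) also learn allocations by online learning. Exploring before verifying goes back at least to Karnin (2016). Allocating for the worst case of a confidence set is taken from PET.

### 1.3 Contributions

Our main result is Theorem 3.7. On any problem of type $(s,M)$, it replaces the factor $K$ in the cost of exploration by $s\ln(2s)\ln M$. The coefficient of $T^\star\ln(1/\delta)$ is arbitrarily close to 1, and no regularity or boundedness assumption is needed. In particular, once $T^\star\ge K$, the characteristic time gives the sample complexity of every convex problem at every confidence level, up to an additive $O(T^\star(\ln M+\ln\ln T^\star))$ and a constant factor. To our knowledge, this is new even for fully sequential algorithms.

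In Section 2 we prove that both the sample bound and the batch bound are nearly optimal in the worst case. In Section 3 we present the algorithm. Together, the two sections show that with PET's $O(\ln T^\star)$ batches, the smallest worst-case overhead on convex problems with $K+1$ answers is $\exp(\Theta(\sqrt{\ln K}))$.

## 2 Lower Bounds on the Batch and Sample Complexities

Batches can be needed for two reasons: the scale $T^\star$ is unknown, and the arms that deserve samples are unknown. We show that the second difficulty can recur at every scale.

In the **first positive arm** problem, the answer is the smallest $i$ with $\mu_i>0$, or $K+1$ if all means are negative. Its regions are $C_a=\{\mu_i<0\ \forall i<a,\ \mu_a>0\}$ and $C_{K+1}=\{\mu_i<0\ \forall i\}$. It is convex, and $T^\star(\mu)=\sum_{i\le\min\{i^\star(\mu),K\}}2/\mu_i^2$.

Given $0<T_0\le T_{\max}$, we say that an algorithm has *overhead $\gamma$* if $\mathbb E_\mu[\tau_\delta]\le\gamma\max\{T^\star(\mu),T_0\}$ on all Gaussian instances with $T^\star(\mu)\le T_{\max}$.

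**Theorem 2.1.** *Let $\delta\le1/10$, $\gamma\ge1$, $\Lambda=\lceil10^6\gamma\ln(eK)\rceil$ and $J=1+\lfloor\log_\Lambda(T_{\max}/T_0)\rfloor$. Suppose that $2J\le K$. For every $\delta$-correct algorithm for the first positive arm with overhead $\gamma$, there is a Gaussian instance with $T^\star(\mu)\le T_{\max}$ and*

$$\mathbb E_\mu[R_\delta]\ \ge\ \frac12\left(1+\left\lfloor\log_\Lambda\frac{T_{\max}}{T_0}\right\rfloor\right)\left(1+\left\lfloor\log_\Lambda\frac K{2J}\right\rfloor\right).$$

The instance has $J$ blocks of increasing difficulty, each a pyramid of the kind used by Tao et al. (2019). Any block might contain the answer. The algorithm must therefore finish one block before it can afford to work on the next.

The second bound concerns samples and holds for any number of batches.

**Theorem 2.2.** *There are universal constants $c_0,c_1,M_0>0$ such that, for all $M\ge M_0$ and $s\ge c_1\ln\ln M$, some problem of type $(s,M)$ has the following property. For every $T>0$, every $\delta\le1/10$ and every $\delta$-correct algorithm, there is a Gaussian instance with $T^\star(\mu)\le T$ and*

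$$\mathbb E_\mu[\tau_\delta]\ge c_0\,T\,\frac{s\ln M}{\ln\ln M}.$$

For smaller $s$, the $T^\star\ln M$ bound of Chen et al. (2017) is already at least of this order. Both theorems are proved in Appendix A.

## 3 A General Algorithm

We fix a problem of type $(s,M)$. Given a guess $T$ of $T^\star$, the algorithm selects a candidate answer, learns an allocation that can certify it, and then tests it. Only the test depends on $\delta$. Every step uses fresh samples.

### 3.1 Stopping Rule

Consider a list of at most $M$ questions $(V_j,\mathcal D_j)$ of rank $s$, and put $C(\theta)=\bigcap_j\mathcal D_j(\theta)$. Let $g(u)=\sqrt s+\sqrt{\ln(M/u)}$. Pull each arm $N_i\ge1$ times, and let $\hat\mu$ be the vector of empirical means. The *test at level $u$* passes if

$$I_N(\hat\mu,C(\hat\mu))\ge g(u)^2 .$$

This is the usual likelihood ratio rule, with a threshold that involves $s$ rather than $K$.

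**Lemma 3.1.** *Let $u,u'\in(0,1)$.*

*(a) The probability that the test passes and $\mu\notin C(\hat\mu)$ is at most $u$.*

*(b) If $I_N(\mu,C(\mu))\ge(g(u)+g(u'))^2$, the test passes with probability at least $1-u'$.*

### 3.2 Fair Designs and Their Confidence Sets

Uniform sampling competes with the unknown $n^\star$ in every direction at once, which is why it costs a factor $K$. It is much cheaper to compete with $n^\star$ on *most* questions of a weighted list. For a set $Q$, write $\operatorname{rad}_n(Q)=\sup_{x\in Q}\|x\|_n$.

**Lemma 3.2 (fair design).** *Let $V_1,\dots,V_q\in\mathbb R^{s\times K}$ have rank $s$, let $p$ be a probability on $[q]$, and let $T>0$ and $\eta,\rho\in(0,1)$. From these data one can construct positive integers $N_1,\dots,N_K$ with*

$$|N|\le K+\frac{8s\ln(4s/\eta)}{\eta\rho^2}\,T,$$

*and compact boxes $Q_1,\dots,Q_q$ centered at 0, with the following properties. Put $Z_j=Q_j+\ker V_j$.*

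*(a) If $\hat\mu$ is computed from $N_i$ pulls of each arm $i$, then $\mathbb P(\hat\mu-\mu\notin Z_j)\le\eta$ for every $j$.*

*(b) For every allocation $n$ with $|n|\le T$, we have $p\{j:\operatorname{rad}_n(Q_j)>\rho\}\le\eta$.*

We call $N$ the *fair design* and $Z_j$ the *error set* of question $j$. Error sets are convex and symmetric, so $Z_j\pm Z_j=2Z_j$. The design does not depend on $n$, so (b) applies to $n^\star$ whenever $T\ge T^\star(\mu)$. Lemmas 3.1 and 3.2 are proved in Appendix B.

### 3.3 The Algorithm

The parameters are an accuracy $\varepsilon\in(0,1/4]$, an integer $L\ge2$ that trades samples for batches, and a starting complexity $T_0\ge K/s$. Put $\alpha=\varepsilon/(8L)$. All choices among ties are made by fixed measurable rules.

The first procedure selects a candidate in a problem of tournament form.

**Procedure Pivot$(T)$.** Give each answer the weight $\omega_b=1$. Repeat $R_1=\lceil\log_L(M^2/\alpha)\rceil$ times:

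1. Let $p_a$ be the probability proportional to $\omega_a\sum_{b\ne a}\omega_b$.
2. For each answer $b$, compute the fair design $N^b$ of its duels. Use probabilities proportional to $(p_a)_{a\ne b}$, and the parameters $T$, $\eta=1/(486L^4)$, $\rho=1/3$. Let $Q_{ba}$ and $Z_{ba}$ be its box and its error set for the duel with $a$.
3. Draw $9L$ *pivots* independently from $p$. In one batch, collect a separate sample for each pivot $a$, using the design $N^a$. If $\hat\mu$ is its empirical mean, this pivot *refutes* $b\ne a$ unless
$$\hat\mu-z+2Z_{ba}\subseteq D_{ba}\quad\text{for some }z\in Z_{ab}.$$
4. Divide by $3L$ the weight of each answer that was refuted at least once in this round.

Return an answer of largest weight.

The idea is that each answer makes a prediction. If $b$ is correct and $T\ge T^\star$, then $b$ wins most of its duels with the margin $2Z_{ba}$. The pivot's sample checks this prediction, with $b$ given the benefit of the doubt.

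The pivot's design was not built for $b$, so it is not obvious that the check ever has any effect. For $a\ne b$, write $a\to b$ if there is no $z\in2Z_{ab}$ with $\mu+z+2Z_{ba}\subseteq D_{ba}$. The following lemma takes the place of gaps.

**Lemma 3.3.** *For every $\mu$ and all $a\ne b$, we have $a\to b$ or $b\to a$. If $a\to b$, a pivot equal to $a$ refutes $b$ with probability at least $1-\eta$.*

*Proof.* Suppose that neither relation holds. Then there are $z\in2Z_{ab}$ and $z'\in2Z_{ba}$ with
$$\mu+z+2Z_{ba}\subseteq D_{ba},\qquad \mu+z'+2Z_{ab}\subseteq D_{ab}.$$
The point $\mu+z+z'$ lies in both $D_{ba}$ and $D_{ab}$, which are disjoint. This proves the first claim.

With probability at least $1-\eta$, the pivot's sample has $\hat\mu-\mu\in Z_{ab}$. Then $\hat\mu-z\in\mu+2Z_{ab}$ for all $z\in Z_{ab}$, so $a\to b$ implies that $b$ is refuted. ∎

**Lemma 3.4.** *If $T\ge T^\star(\mu)$, then Pivot$(T)$ returns $i^\star(\mu)$ with probability at least $1-\alpha$.*

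The second procedure takes a list of questions as in Section 3.1, and learns an allocation that settles all of them.

**Procedure Allocate$(T)$.** Give each question the loss $\ell_j=0$. For $t=1,\dots,R_2=\lceil\frac2\varepsilon\log_L\frac M\alpha\rceil$:

1. Compute the fair design for $p_j\propto L^{\ell_j}$, with the parameters $T$, $\eta=\alpha^2/2$, $\rho=\varepsilon/8$. Sample it in one batch to get $\hat\mu$.
2. Put $f_j(n)=\min\{1,\ \inf_{z\in Z_j}I_n(\hat\mu+z,\mathcal D_j(\hat\mu))\}$.
3. Let $n^t$ minimize $|n|$ subject to $\sum_jp_jf_j(n)\ge1-\alpha$ and $|n|\le(1+\varepsilon)T$. If there is no such $n$, put $n^t=0$.
4. Add $1-f_j(n^t)$ to each $\ell_j$.

Return $\bar n=R_2^{-1}\sum_tn^t$, and *accept* if $\max_j\ell_j\le\varepsilon R_2$.

**Lemma 3.5.** *We always have $|\bar n|\le(1+\varepsilon)T$. Moreover:*

*(a) The probability that Allocate accepts and $I_{\bar n}(\mu,C(\mu))<1-2\varepsilon$ is at most $\alpha$.*

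*(b) If $C(\mu)=C_{i^\star(\mu)}$ and $T\ge T^\star(\mu)$, then Allocate accepts with probability at least $1-\alpha$, and $\mathbb E\big[(|\bar n|-(1+\varepsilon)T^\star(\mu))_+\big]\le2\alpha T$.*

**Algorithm 1: Pivot, Allocate, Test (PAT).** For $r=0,1,2,\dots$, run the following phase, with $T_r=L^rT_0$ and $\delta_r=\delta/(2(r+1)^2)$.

1. In product form, take the questions that define the problem. In tournament form, let $b=\text{Pivot}(T_r)$ and take the one-member questions $\{D_{ba}\}$ for $a\ne b$.
2. Run Allocate$(T_r)$ on these questions. If it does not accept, go to the next phase.
3. Let $\Gamma_r=(g(\delta_r)+g(\alpha))^2/(1-2\varepsilon)$. Run the test at level $\delta_r$ with $N_i=\lfloor\Gamma_r\bar n_i\rfloor+1$. If it passes, stop and return the answer whose region is $C(\hat\mu)$.

If the test passes, then $C(\hat\mu)$ is nonempty, so in both forms it is a region.

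**Theorem 3.6.** *PAT is $\delta$-correct.*

This follows from Lemma 3.1(a), since $\sum_r\delta_r<\delta$.

### 3.4 Batch and Sample Complexities

**Theorem 3.7.** *Consider a problem of type $(s,M)$ and a 1-sub-Gaussian instance whose mean lies in a region. Let $\bar T=\max\{T^\star(\mu),T_0\}$. For a universal constant $c$, PAT satisfies*

$$\mathbb E[\tau_\delta]\le\big(T^\star(\mu)+16\varepsilon\bar T\big)\ln\frac1\delta+c\left(\frac L\varepsilon\right)^{7}\bar T\left(s\ln(2s)\ln M+\ln\ln\frac{e\bar T}{T_0}\right),$$

$$\mathbb E[R_\delta]\le\frac c\varepsilon\left(1+\log_L\frac M\varepsilon\right)\left(1+\log_L\frac{\bar T}{T_0}\right).$$

The number of batches does not depend on $\delta$. By Theorem 2.2, the term $s\ln(2s)\ln M$ cannot be improved by more than a factor $O(\ln(2s)\ln\ln M)$. An iterated logarithm is needed already with two arms (Jamieson et al., 2014).

**Sketch of proof.** By Lemma 3.3, in each pair of answers one can refute the other. Random pivots therefore shrink the total weight of the pairs geometrically, while the correct answer is rarely refuted. In Allocate, each round serves most questions, and reweighting makes each question served in most rounds. A phase with $T_r\ge T^\star$ thus stops with probability at least $1-4\alpha$. A test is rarely launched unless it will pass, so the $\ln(1/\delta)$ term is essentially paid once. Appendix C has the full proof.

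For convex problems, Theorems 2.1 and 3.7 match.

**Corollary 3.8.** *Let $K$ be large enough, $\delta\le1/10$, $T_0\ge K$, and $\lambda=\ln(T_{\max}/T_0)\le\sqrt K$. Let $R(\gamma)$ be the infimum, over $\delta$-correct algorithms for the first positive arm with overhead $\gamma$, of the supremum of $\mathbb E_\mu[R_\delta]$ over Gaussian instances with $T^\star(\mu)\le T_{\max}$.*

*(a) For a universal $c'$ and all $\gamma\ge c'\ln^2(K/\delta)$,*
$$R(\gamma)=\Theta\left(\Big(1+\frac{\ln K}{\ln\gamma}\Big)\Big(1+\frac{\lambda}{\ln\gamma}\Big)\right).$$

*(b) Let $\delta=1/10$ and $\lambda\ge\ln K$. Then $R(\gamma)=O(\lambda)$ is achievable with $\gamma=\exp(O(\sqrt{\ln K}))$, and it requires $\gamma=\exp(\Omega(\sqrt{\ln K}))$.*

*The upper bounds hold for every convex problem with at most $K+1$ answers.*

*Proof.* Take $\varepsilon=1/4$. Since $\ln(1+\lambda)\le\ln K$, PAT has overhead $O(L^7\ln(K/\delta))$. For $c'$ large, the choice $L=\lfloor\gamma^{1/14}\rfloor$ gives the upper bound in (a).

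In Theorem 2.1 we have $J\le1+\sqrt K$, so $K/(2J)\ge K^{1/3}$. Using $1+\lfloor x\rfloor\ge(1+x)/2$, we get for every $\gamma\ge1$
$$R(\gamma)\ge\frac18\Big(1+\frac{\lambda}{\ln\Lambda}\Big)\Big(1+\frac{\ln K}{3\ln\Lambda}\Big).$$
In the range of (a), $\ln\Lambda\lesssim\ln\gamma$, which gives the lower bound.

For (b), apply (a) with $\gamma=e^{\sqrt{\ln K}}$. Conversely, if $R(\gamma)\le A\lambda$, the last display forces $\ln\Lambda\ge\sqrt{\ln K/(24A)}$, while $\ln\Lambda=\ln\gamma+O(\ln\ln K)$. ∎

### 3.5 Convex Problems, Games and Thresholding Bandits

Take $L=2$ and a fixed $\varepsilon$. The table gives the order of the factor $s\ln(2s)\ln M$. The corresponding factor for PET is $K\ln(KT^\star)$.

| Problem | Representation | Factor |
|---|---|---|
| Any convex problem with $M$ answers | Lemma 1.3 | $\ln M$ |
| BAI, first positive arm | Lemma 1.3 | $\ln K$ |
| Thresholding, ranking all arms | product of the signs of $\mu_i-\tau$, or of $\mu_i-\mu_j$ | $\ln K$ |
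| Strict saddle point of a matrix game | $D_{(i,j),(i',j')}=\{\mu_{i'j}<\mu_{ij'}\}$ | $\ln K$ |
| Maximin among $M$ actions with $k$ replies | $D_{ab}=\{\min_j\mu_{aj}>\min_j\mu_{bj}\}$ | $k\ln(2k)\ln M$ |
| Any problem | one question of rank $K$ | $K\ln(2K)$ |

In the last row, PAT uses $O(1+\ln\bar T)$ batches with $T_0=1$, and it does not need PET's regularity assumption. For Top-$k$, Lemma 1.3 gives the factor $k\ln(eK/k)$, so methods based on gaps remain better for large $k$.

## 4 Perspectives

Elimination does not require gaps. It is enough that any two answers disagree on a question of low rank. This removes the factor $K$ from the cost of exploration, and in the worst case the price is a further logarithmic factor in the number of batches.

Our lower bounds concern the hardest problems of each type. A particular problem can be easier, as Top-$k$ shows, and we do not know a finer parameter that explains all such cases. A factor $\ln(2s)\ln\ln M$ remains between the two sample bounds. Finally, the constants of PAT are large and Pivot enumerates the answers, so a practical version is still to be found.

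## Appendix A. Proofs of the lower bounds

Both proofs use the following consequence of Pinsker's inequality. For real $n\ge0$,

$$\mathrm{TV}\big(\mathcal N(x,1)^{\otimes\lfloor n\rfloor},\ \mathcal N(y,1)^{\otimes\lfloor n\rfloor}\big)\le\tfrac12\sqrt n\,|x-y|.\tag{1}$$

### A.1 Proof of Theorem 2.1

**The instance.** Let $d=1+\lfloor\log_\Lambda(K/(2J))\rfloor\le\ln(eK)$. For $0\le j\le J$ and $0\le k\le d$, put

$$H_j=\Lambda^{j-1}T_0,\quad B_j=20\gamma H_j,\quad m_k=\Lambda^{d-k},\quad n_{j,k}=\frac{20B_j}{m_k},\quad\Delta_{j,k}^2=\frac{4dm_k}{H_j}.$$

The arms form consecutive blocks $j=1,\dots,J$. Block $j$ has $m_k$ arms of mean $-\Delta_{j,k}$ for each $k\in[d]$, in uniformly random order. Each block has at most $2\Lambda^{d-1}\le K/J$ arms and contributes $H_j/2$ to $T^\star$. The first $j$ blocks together contribute less than $H_j$.

Any remaining arms come last, with means so negative that $T^\star\le H_J\le T_{\max}$. The answer is $K+1$. Let $\mathbb P$ be the joint law of the ordering and of the run.

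Let $h_j$ be the unique arm of block $j$ with mean $-\Delta_{j,d}$. For $k\in[d]$, let $r_{j,k}$ be the first batch at whose end $h_j$ has more than $n_{j,k-1}$ pulls. At the end of that batch, let $t_{j,k}$ be the total number of samples and $N_{j,k}$ the number of pulls of $h_j$. If there is no such batch, put $r_{j,k}=t_{j,k}=\infty$. Define

$$E_{j,k}=\{B_{j-1}<t_{j,k}\le B_j,\ \ N_{j,k}\le n_{j,k}\}.$$

On $E_{j,k}$, the batch $r_{j,k}$ determines $j$ through the total count, and then $k$ through the count of $h_j$. Hence $R_\delta\ge\sum_{j,k}\mathbb I(E_{j,k})$. It suffices to prove $\mathbb P(E_{j,k})\ge1/2$, because some ordering then has $\mathbb E[R_\delta]\ge Jd/2$.

**Changing one arm.** Let $\mathcal F_{j,k}$ be generated by the ordering, the algorithm's random seed, the reward sequences of all arms other than $h_j$, and the first $\lfloor n_{j,k-1}\rfloor$ rewards of $h_j$. A batch is announced before it is observed, so $r_{j,k}$, $t_{j,k}$ and $N_{j,k}$ are $\mathcal F_{j,k}$-measurable. On $\{r_{j,k}=\infty\}$, so is the entire run.

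By (1), moving the mean of $h_j$ by at most $2\Delta_{j,k}$ changes the probability of any event of $\mathcal F_{j,k}$ by at most

$$\sqrt{n_{j,k-1}}\,\Delta_{j,k}=40\sqrt{\gamma d/\Lambda}\le1/20.\tag{2}$$

We now bound the probabilities of three bad events.

*The arm is sampled too late.* Let $A=\{t_{j,d}>B_j\}$. Let $G$ be the event that the algorithm returns $h_j$ after at most $B_j$ samples. Since $A\cap G=\{r_{j,d}=\infty\}\cap G$, the event $A\setminus G$ belongs to $\mathcal F_{j,d}$.

Let $\mathbb P^+$ be the law when $h_j$ has mean $+\Delta_{j,d}$. The answer is then $h_j$ and $T^\star\le H_j$. Correctness and Markov's inequality give $\mathbb P^+(G^c)\le\delta+1/20$. By (2),
$$\mathbb P(A)\le\mathbb P(G)+\mathbb P^+(A\setminus G)+\tfrac1{20}\le2\delta+\tfrac1{10}.$$

*The count jumps over a level.* Let $A'=\{t_{j,k}\le B_j,\ N_{j,k}>n_{j,k}\}\in\mathcal F_{j,k}$. Let $\mathbb P^k$ be the law when $h_j$ has mean $-\Delta_{j,k}$. Under $\mathbb P^k$, given the mean vector and the run, $h_j$ is uniform among the arms of block $j$ with that mean. There are at least $m_k$ of them.

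At most $B_j/n_{j,k}=m_k/20$ arms receive more than $n_{j,k}$ of the first $B_j$ samples. Thus $\mathbb P^k(A')\le1/20$, and $\mathbb P(A')\le1/10$ by (2).

*The arm is sampled too early.* Let $A''=\{t_{j,1}\le B_{j-1}\}\in\mathcal F_{j,1}$. At most $B_{j-1}/n_{j,0}=m_1/20$ arms receive more than $n_{j,0}$ of the first $B_{j-1}$ samples. The same argument with $\mathbb P^1$ gives $\mathbb P(A'')\le1/10$.

Since $t_{j,1}\le t_{j,k}\le t_{j,d}$, the event $E_{j,k}$ holds outside $A\cup A'\cup A''$. Hence $\mathbb P(E_{j,k})\ge1-2\delta-3/10\ge1/2$. ∎

### A.2 Proof of Theorem 2.2

We start from a noiseless problem in which an answer can be checked with $3m$ queries, but takes order $m^2$ queries to find. It adapts the grid of Göös et al. (2015) and the cheat sheets of Aaronson et al. (2016). We then hide each symbol in $s$ arms, using a code of the kind introduced by Decatur et al. (1999).

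Let $m$ be the largest integer with $m^{4m}\le M$. Then $m\gtrsim\ln M/\ln\ln M$ and $s\ge c_1\ln m$.

**The noiseless problem.** There is an $m\times m$ grid of cells. There are also $m^2$ *sheets* of $m$ cells each, indexed by $X=\{0,\dots,m^2-1\}$. Each cell has a label in $X\cup\{\bot\}$. An answer is a triple $(j,y,\pi)\in[m]\times X^m\times[m]^m$. It prescribes the labels of $3m-1$ cells:

- column $j$ of the grid contains $y$;
- the sheet of index $\sum_iy_i\bmod m^2$ contains $\pi$;
- for each $i\ne j$, the cell in row $\pi_i$ and column $i$ contains $\bot$.

Two distinct answers $(j,y,\pi)$ and $(j',y',\pi')$ prescribe different labels for some cell. If $j\ne j'$, take the cell $(\pi_{j'},j')$. If $j=j'$ and $y\ne y'$, take a cell of column $j$. Otherwise, take a cell of their common sheet.

A *null labeling* draws $\pi$ uniformly, puts $\bot$ in each cell $(\pi_i,i)$, and puts 0 everywhere else. It satisfies no answer. A *planted labeling* is obtained from it by drawing $j\in[m]$ and $x\in X$ uniformly, writing $x$ in the cell $(\pi_j,j)$, and writing $\pi$ on sheet $x$. It satisfies an answer.

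*Claim. If a randomized procedure reads at most $U$ labels, its output laws on null and planted labelings are within total variation $3U/m^2$.*

With the same seed, the two runs agree unless the null run reads sheet $x$ or the cell $(\pi_j,j)$. The null run is independent of $(j,x)$, so it reads sheet $x$ with probability at most $U/m^2$.

Now fix a column, the seed and the other columns. Let $l$ be the number of cells read in this column if all of them show 0. The procedure finds the column's $\bot$ with probability $l/m$, and it reads at least $l/2$ of the column's cells in expectation. Summing over columns, it finds at most $2U/m$ symbols $\bot$ in expectation. It therefore reads $(\pi_j,j)$ with probability at most $2U/m^2$. This proves the claim.

**The code.** Let $k=\lfloor s/12\rfloor$ and $\vartheta=1/200$. For $s$ large, there are $G,G'\in\mathbb F_2^{s\times k}$ such that:

1. $Gy+G'u$ has at least $s/4$ ones for all $(y,u)\ne0$;
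2. any set of at most $\vartheta s$ rows of $G'$ is linearly independent.

Indeed, for uniform random matrices, the first property fails with probability at most $4^ke^{-s/8}$ by Hoeffding's inequality. The second fails with probability at most $2^{-k}\sum_{i\le\vartheta s}\binom si\le2^{-k+s/20}$. Both bounds tend to 0.

For $c_1$ large we have $2^k>m^2$, so labels can be identified with elements of $\mathbb F_2^k$. Let $\chi(y,u)\in\{\pm1\}^s$ be the sign vector of $Gy+G'u$.

**The bandit problem.** Each cell has $s$ arms of its own. A cell with mean vector $v$ *holds* the label $y$ if $\langle v,\chi(\cdot,\cdot)\rangle$ has a unique maximizer, and that maximizer has the form $(y,u)$. This is a question of rank $s$. The region of an answer is the set where all its cells hold the prescribed labels.

The duel between two answers is decided at a cell on which they conflict: each wins if that cell holds its label. Add $3m-1$ dummy answers, each with the empty set as its side of every duel. A real answer beats dummy $l$ when its $l$-th cell holds the prescribed label. This is a tournament form with $m^{3m+1}+3m-1\le M$ answers.

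Let $\Delta^2=24m/T$. To encode a labeling, give each cell with label $y$ the means $\Delta\chi(y,u)$, with $u$ uniform and independent across cells. By property 1, the cell still holds $y$ after any perturbation of Euclidean norm less than $\Delta\sqrt s/2$.

For a planted labeling, give the allocation $8/(s\Delta^2)$ to each arm of the prescribed cells. This allocation shows that $T^\star\le24m/\Delta^2=T$.

**Simulation.** Let $n_0=\vartheta^2/(16\Delta^2)$. By (1), the two possible laws of the first $\lfloor n_0\rfloor$ rewards of an arm can be written as $(1-\vartheta/4)\nu_0+(\vartheta/4)\nu_\pm$, where $\nu_0$ does not depend on the sign of the mean.

*Mark* each arm independently with probability $\vartheta/4$. Draw its first $\lfloor n_0\rfloor$ rewards from $\nu_\pm$ if it is marked, and from $\nu_0$ otherwise. Call an arm *exposed* once it is marked or has been asked for more than $n_0$ rewards. The run depends only on the signs of the exposed arms.

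By property 2, the first $\lfloor\vartheta s\rfloor$ signs exposed in a cell are independent and uniform, whatever the label and even if they are chosen adaptively. So the run can be simulated exactly by a procedure that reads the label of a cell only when more than $\vartheta s$ of its arms are exposed. At that point, it draws $u$ from its conditional law given the label and the signs already generated.

By Chernoff's bound, the probability that some cell has more than $\vartheta s/2$ marked arms is at most $2m^3e^{-\vartheta s/12}$. This is at most $1/10$ for $c_1$ large. Outside that event, each label that is read accounts for at least $\vartheta sn_0/2$ samples in its cell.

Suppose that $\mathbb E[\tau_\delta]\le B$ on all Gaussian instances with $T^\star\le T$. Abort the simulation before it exceeds $U=20B/(\vartheta sn_0)$ reads. On planted labelings, it returns the correct answer with probability at least $1-\delta-\frac1{10}-\frac1{10}\ge\frac7{10}$, by Markov's inequality. On null labelings, it returns an answer with probability at most $\delta\le\frac1{10}$.

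The claim gives $U\ge m^2/5$. Therefore $B\ge\vartheta sn_0m^2/100\gtrsim smT$. ∎

## Appendix B. Concentration and the fair design

### B.1 Proof of Lemma 3.1

We use the following case of Theorem 2.1 of Hsu et al. (2012). If $\zeta$ has independent, centered, 1-sub-Gaussian coordinates and $P$ is an orthogonal projection of rank $s$, then
$$\mathbb P\big(\|P\zeta\|_2^2>s+2\sqrt{st}+2t\big)\le e^{-t}\qquad\text{for all }t>0.$$

Let $S=\operatorname{diag}(N)^{1/2}$ and $\zeta=S(\hat\mu-\mu)$. Let $P_j$ be the orthogonal projection on the row space of $V_jS^{-1}$, and put $x_j=S^{-1}P_j\zeta$. Then
$$\hat\mu-\mu-x_j\in\ker V_j,\qquad\|x_j\|_N^2=\tfrac12\|P_j\zeta\|_2^2.$$
By a union bound, the event $\mathcal E(u)=\{\|x_j\|_N<g(u)\text{ for all }j\}$ has probability at least $1-u$.

(a) Suppose that $\mathcal E(u)$ holds and the test passes. Then $\hat\mu-x_j\in C(\hat\mu)\subseteq\mathcal D_j(\hat\mu)$. By invariance under $\ker V_j$, we get $\mu\in\mathcal D_j(\hat\mu)$. This holds for every $j$, so $\mu\in C(\hat\mu)$.

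(b) Suppose that $\mathcal E(u')$ holds, and let $\|y\|_N<g(u)$. Then $\mu+x_j+y\in C(\mu)\subseteq\mathcal D_j(\mu)$, so $\hat\mu+y\in\mathcal D_j(\mu)$ for every $j$. Taking $y=0$ gives $C(\hat\mu)=C(\mu)$. Hence $\hat\mu+y\in C(\hat\mu)$ for all such $y$, and the test passes. ∎

### B.2 Proof of Lemma 3.2

**The design.** For $w\in(0,\infty)^K$, let $W=\operatorname{diag}(w)$. Let $P_j$ be the orthogonal projection on the row space of $V_jW^{-1/2}$, and put $h_{ji}=(P_j)_{ii}$. Then $\sum_ih_{ji}=s$. Consider

$$F(w)=\frac1s\sum_jp_j\ln\det(V_jW^{-1}V_j^\top)-\frac1K\sum_i\ln w_i+2|w|.$$

Since $V_jW^{-1}V_j^\top\succeq V_jV_j^\top/|w|$ and $\ln|w|\le|w|$, we have $F(w)\ge\text{const}+\sum_i(w_i-K^{-1}\ln w_i)$. So $F$ attains its minimum at some $w\in(0,\infty)^K$.

We have $w_i\,\partial_{w_i}\ln\det(V_jW^{-1}V_j^\top)=-h_{ji}$. The minimizer therefore satisfies
$$2w_i=\frac1s\sum_jp_jh_{ji}+\frac1K .$$
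It follows that

$$|w|=1\qquad\text{and}\qquad\sum_jp_jh_{ji}\le2sw_i\quad\text{for all }i.\tag{3}$$

Put $\kappa=8\ln(4s/\eta)$, $H=\kappa sT/(\eta\rho^2)$, $N_i=\lceil Hw_i\rceil$, and
$$Q_j=\Big\{x:\ x_i^2\le\frac{\kappa h_{ji}}{Hw_i}\ \text{ for all }i\Big\}.$$
Then $|N|\le K+H$, as required.

**Proof of (b).** By (3), for $|n|\le T$,
$$\sum_jp_j\operatorname{rad}_n(Q_j)^2=\frac\kappa{2H}\sum_i\frac{n_i}{w_i}\sum_jp_jh_{ji}\le\frac{\kappa s|n|}H\le\eta\rho^2 .$$
Markov's inequality gives (b).

**Proof of (a).** Fix $j$, and drop it from the notation. The vector $\zeta=(HW)^{1/2}(\hat\mu-\mu)$ has independent, centered, 1-sub-Gaussian coordinates. Let $u=P\zeta$. Since $\|Pe_i\|_2^2=h_i$, the coordinate $u_i=\langle Pe_i,\zeta\rangle$ is $h_i$-sub-Gaussian.

Let $t=\sqrt{2\ln(4s/\eta)}\ge1$. Let $u_i'$ be $u_i$ clipped to $[-t\sqrt{h_i},t\sqrt{h_i}]$, and put $u''=u-u'$. Then
$$\mathbb E\|u''\|_2^2\le\sum_ih_i\int_0^\infty2x\cdot2e^{-(t+x)^2/2}\,dx\le4se^{-t^2/2}=\eta .$$
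So $\|u''\|_2\le1$ with probability at least $1-\eta$. On that event, $|(Pu'')_i|\le\sqrt{h_i}$ by the Cauchy–Schwarz inequality.

The vector $y=u'+Pu''$ then satisfies $y_i^2\le(t+1)^2h_i\le\kappa h_i$ and $Py=P\zeta$. The first fact says that $x=(HW)^{-1/2}y$ lies in $Q$. The second gives $VW^{-1/2}y=VW^{-1/2}\zeta$, that is, $Vx=V(\hat\mu-\mu)$. Hence $\hat\mu-\mu\in Q+\ker V$. ∎

## Appendix C. Proofs related to the algorithm

### C.1 Proof of Lemma 3.4

Write $b^\star=i^\star(\mu)$, $m=9L$ and $\beta=1/(3L)$. With the sum taken over unordered pairs of distinct answers, define
$$\Phi=\sum_{\{a,b\}}\omega_a\omega_b,\qquad\Psi=\Phi/\omega_{b^\star}^2 .$$
Consider one round, conditionally on the past. Primes denote values after the round.

**The pair weight shrinks.** We have $p_a=\omega_a\sum_{c\ne a}\omega_c/(2\Phi)$. For $a\ne b$, any unordered pair can be written as $\{c,c'\}$ with $c\ne a$ and $c'\ne b$. Hence $(\sum_{c\ne a}\omega_c)(\sum_{c'\ne b}\omega_{c'})\ge\Phi$, which gives

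$$\omega_a\omega_b/\Phi\le4p_ap_b.\tag{4}$$

Let $d_b=p\{a\ne b:a\to b\}$. By Lemma 3.3, each pivot independently refutes $b$ with probability at least $d_b/2$. So $b$ escapes refutation with probability at most $e^{-md_b/2}$.

By Lemma 3.3 again, each pair can be ordered so that $a\to b$. Its contribution to $\Phi$ never increases, and it is multiplied by at most $\beta$ if $b$ is refuted. Using (4) and $xe^{-mx/2}\le2/(em)$,

$$\frac{\mathbb E[\Phi']}\Phi\le\beta+4\sum_bp_bd_be^{-md_b/2}\le\beta+\frac3m=\frac2{3L}.$$

**The correct answer is rarely refuted.** Consider a pivot $a\ne b^\star$ with $\operatorname{rad}_{n^\star}(Q_{b^\star a})\le1/3$. Then $\mu+2Q_{b^\star a}\subseteq C_{b^\star}\subseteq D_{b^\star a}$. By invariance, $\mu+2Z_{b^\star a}\subseteq D_{b^\star a}$. If also $\hat\mu-\mu\in Z_{ab^\star}$, the choice $z=\hat\mu-\mu$ shows that this pivot does not refute $b^\star$.

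Since $|n^\star|\le T$, Lemma 3.2 shows that each of these two conditions fails with probability at most $\eta$. So $b^\star$ is refuted in the round with probability at most $2m\eta$.

**Conclusion.** If $b^\star$ is not refuted, then $\Psi'/\Psi=\Phi'/\Phi$. Otherwise $\Psi'/\Psi\le\beta^{-2}$. Therefore
$$\frac{\mathbb E[\Psi']}\Psi\le\frac2{3L}+\frac{2m\eta}{\beta^2}=\frac1L .$$
Initially $\Psi\le M^2$. If a wrong answer is returned, the final value of $\Psi$ is at least 1. By Markov's inequality, this has probability at most $M^2L^{-R_1}\le\alpha$. ∎

### C.2 Proof of Lemma 3.5

The bound on $|\bar n|$ holds because it holds for each $n^t$. We will use

$$1+2\alpha L=1+\varepsilon/4\le L^{\varepsilon/2},\qquad ML^{-\varepsilon R_2/2}\le\alpha.\tag{5}$$

**Proof of (a).** Let $Y_j$ be the number of rounds in which $\hat\mu-\mu\notin Z_j$. By Lemma 3.2(a) and (5), $\mathbb E[L^{Y_j}]\le(1+\eta L)^{R_2}\le L^{\varepsilon R_2/2}$. By Markov's inequality and a union bound, with probability at least $1-\alpha$ we have $Y_j\le\varepsilon R_2$ for all $j$.

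In a round with $\hat\mu-\mu\in Z_j$, the choice $z=\mu-\hat\mu$ gives
$$f_j(n^t)\le I_{n^t}(\mu,\mathcal D_j(\hat\mu))\le I_{n^t}(\mu,\mathcal D_j(\mu)).$$
For the second inequality, note that if the two sets differ, then $\mu\notin\mathcal D_j(\hat\mu)$ and the middle term is 0.

By concavity in $n$, and since $f_j\le1$,
$$I_{\bar n}(\mu,\mathcal D_j(\mu))\ge\frac{R_2-\ell_j-Y_j}{R_2}.$$
This is at least $1-2\varepsilon$ if the procedure accepts and $Y_j\le\varepsilon R_2$. Since $I_{\bar n}(\mu,C(\mu))=\min_jI_{\bar n}(\mu,\mathcal D_j(\mu))$, claim (a) follows.

**Proof of (b).** Consider one round, conditionally on the past. Call $j$ *good* if $\hat\mu-\mu\in Z_j$ and $\operatorname{rad}_{n^\star}(Q_j)\le\rho$. For a good $j$ and $z\in Z_j$, we have $\hat\mu+z\in\mu+2Q_j+\ker V_j$. Invariance and the triangle inequality give
$$I_{n^\star}(\hat\mu+z,\mathcal D_j(\mu))\ge(1-2\rho)^2\ge\frac1{1+\varepsilon}.$$
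The case $z=0$ shows that $\mathcal D_j(\hat\mu)=\mathcal D_j(\mu)$. Hence $f_j((1+\varepsilon)n^\star)=1$.

By Lemma 3.2, the expected $p$-mass of the questions that are not good is at most $2\eta=\alpha^2$. With probability at least $1-\alpha$, this mass is at most $\alpha$. In that case $(1+\varepsilon)n^\star$ is feasible in step 3, so $|n^t|\le(1+\varepsilon)T^\star(\mu)$. In all cases $|n^t|\le2T$. The bound on the expected excess follows by convexity of $x\mapsto x_+$.

The same event gives $\mathbb E\sum_jp_j(1-f_j(n^t))\le2\alpha$. Since $L^x\le1+Lx$ on $[0,1]$, each round multiplies the expectation of $\sum_jL^{\ell_j}$ by at most $1+2\alpha L$. By (5) and Markov's inequality,
$$\mathbb P\big(\max_j\ell_j>\varepsilon R_2\big)\le ML^{\varepsilon R_2/2}L^{-\varepsilon R_2}\le\alpha.\qquad∎$$

### C.3 Proof of Theorem 3.7

Write $T^\star=T^\star(\mu)$. Let $r^\star$ be the first $r$ with $T_r\ge T^\star$. Then $T_{r^\star}\le L\bar T$ and $r^\star\le1+\log_L(\bar T/T_0)$. Let $\pi_r$ be the probability that phase $r$ is reached.

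**Number of phases.** Given that a phase is reached, the probability that it launches a test which fails is at most $2\alpha$. Indeed, by Lemma 3.5(a), a test is launched with $I_{\bar n}(\mu,C(\mu))<1-2\varepsilon$ with probability at most $\alpha$. Any other launched test has $I_N(\mu,C(\mu))\ge(g(\delta_r)+g(\alpha))^2$, so Lemma 3.1(b) applies.

For $r\ge r^\star$, Lemmas 3.4 and 3.5(b) show that a test is launched with conditional probability at least $1-2\alpha$. Thus $\pi_{r^\star+k}\le(4\alpha)^k$. Since $4\alpha L=\varepsilon/2\le1/8$,

$$\sum_r\pi_r\le r^\star+2,\qquad\sum_r\pi_rT_r\le3L\bar T,\qquad\sum_r\pi_rT_r\ln(r+1)\lesssim L\bar T\ln(r^\star+2).\tag{6}$$

A phase has at most $R_1+R_2+1\lesssim\varepsilon^{-1}(1+\log_L(M/\varepsilon))$ batches. With the first bound in (6), this proves the batch complexity.

**Cost of exploration.** We have $K\le sT_r$. By Lemma 3.2, up to universal constants:

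- Pivot has at most $\ln(1/\varepsilon)\ln M$ batches, each of size at most $L^5\ln L\cdot s\ln(2s)\,T_r$;
- Allocate has at most $\varepsilon^{-1}\ln(1/\varepsilon)\ln M$ batches, each of size at most $L^2\varepsilon^{-4}\ln(L/\varepsilon)\cdot s\ln(2s)\,T_r$.

Together they use $O((L/\varepsilon)^6s\ln(2s)\ln M\cdot T_r)$ samples in phase $r$. By (6), their expected total is $O((L/\varepsilon)^7\bar T\,s\ln(2s)\ln M)$.

**Cost of the tests.** Let $\bar n^r$ be the allocation of phase $r$. Its test, if launched, uses at most $\Gamma_r|\bar n^r|+K$ samples. We have $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$, and $\frac{1+\varepsilon}{1-2\varepsilon}\le1+6\varepsilon$ for $\varepsilon\le1/4$. Hence

$$\Gamma_r\le(1+6\varepsilon)\ln\frac1\delta+O\Big(\frac1\varepsilon\Big(s+\ln\frac M\alpha+\ln(r+1)\Big)\Big).$$

We also have $|\bar n^r|\le2T_r$ and $\ln(r^\star+2)\lesssim1+\ln\ln(e\bar T/T_0)$. By (6), the $O(\cdot)$ term and the rounding term $K$ contribute at most a constant times the second term of the theorem.

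It remains to bound $S$, the sum of $|\bar n^r|$ over all launched tests. In phase $r$, a failed test contributes at most $2\alpha\cdot2T_r$ in conditional expectation.

At most one test passes. It contributes at most $(1+\varepsilon)T^\star+\sum_rX_r$, where $X_r=(|\bar n^r|-(1+\varepsilon)T^\star)_+$ and the sum runs over the phases reached. For $r<r^\star$, we have $X_r=0$. For $r\ge r^\star$, Lemmas 3.4 and 3.5(b) bound the conditional expectation of $X_r$ by $\alpha\cdot2T_r+2\alpha T_r$. By (6),

$$\mathbb E[S]\le(1+\varepsilon)T^\star+8\alpha\cdot3L\bar T\le T^\star+4\varepsilon\bar T.$$

Finally, $(1+6\varepsilon)(T^\star+4\varepsilon\bar T)\le T^\star+16\varepsilon\bar T$. Adding the costs of exploration and of the tests proves the sample complexity. ∎
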